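# Converse Duality for Generalized Vector Variational Inequalities without the Biconjugate Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** Sach, Kim, Tuan and Lee proved that a solution of their dual vector variational inequality yields a primal solution when $F^{**}(x_0)\subset F(x_0)$. We study the dual problem without this hypothesis, mainly for efficiency with respect to a closed convex pointed cone. If $F$ has a compact graph and the dual variables are continuous linear maps, we prove, without convexity, that the point $x_0$ of every dual solution lies in the closed convex hull of the points where its conjugate value is attained. If $F$ acts between Banach spaces and has a closed convex epigraph, the inclusion holds at every point when the cone has a weakly compact base, and also when the cone has no base and the source space is separable or reflexive. For such nonzero source spaces and a Banach lattice $Y$, the inclusion holds for all these maps if and only if $Y$ is finite-dimensional or has no strictly positive functional. Weak efficiency and Benson proper efficiency are also treated.

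**Keywords** Vector variational inequalities · Converse duality · Conjugate maps · Banach lattices · Proper efficiency

## 1 Introduction

Duality for variational inequalities goes back to Mosco [1], who paired an inequality governed by a closed convex function with one governed by its conjugate. Vector versions were proposed in [2–4]. Sach, Kim, Tuan and Lee [5] gave counterexamples to the duality statements of [2, 3]. They introduced a new dual (D) of a set-valued problem (P), based on the conjugate map of Tanino and Sawaragi [6, 7]. Their main result, recalled as Theorem 2.1 below, says that primal solutions always give dual solutions, and that the converse holds at $x_0$ if $F^{**}(x_0)\subset F(x_0)$. This inclusion is equivalent to the converse being valid for every choice of the operator in (P), so the real question is when it holds. The criteria in [5, Sect. 2] require either a domination property of the dual image set or a total order. For a closed convex pointed cone, the latter means that the image space is a line.

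The closest other results known to us are converse duality theorems in vector optimization. Those of Jahn [8] and Boţ, Grad and Wanka [9] concern convex problems and combine closedness of the upper image with regularity of the scalarized problems; linear problems are treated in [10]. The duality theories of [11–13] use suprema and infima instead of attained efficient points, and so concern different dual objects.

In this paper we remove the biconjugate hypothesis in two settings. Theorem 2.2 assumes compactness or coercivity but no convexity. It locates dual solutions even when the inclusion fails, and it gives the converse as soon as one level set is convex. Theorem 2.3 proves the converse for closed convex epigraphs in Banach spaces, for several classes of cones, with no constraint qualification or domination property. Theorem 2.4 shows that some restriction on the cone is needed, and Corollary 2.1 settles the question for Banach lattices when the source space is separable or reflexive. We do not obtain a classification of all cones. Theorems 3.1 and 3.2 concern Benson proper efficiency. For closed convex epigraphs and weakly compact bases, they show that the proper dual of [5] is often unsolvable, and that a modified dual is equivalent to the primal problem.

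## 2 Converse Duality in Generalized Vector Variational Inequalities with Fenchel Conjugate Maps

Let $Y$ be a real Hausdorff locally convex space and $K\subset Y$ a closed convex cone. The ordering set $C$ has one of the forms

$$C=K,\qquad K\ne\{0\},\quad K\cap -K=\{0\},\tag{1}$$

$$C=\{0\}\cup\operatorname{int}K,\qquad \emptyset\ne\operatorname{int}K\ne Y.\tag{2}$$

Put $C_0=C\setminus\{0\}$. In both cases $C_0+K\subset C_0$. Let $K^+$ be the set of functionals in $Y^*$ that are nonnegative on $K$, and $C^\sharp$ the set of those that are positive on $C_0$. A base of $C$ is a convex set $\Delta$ with $0\notin\operatorname{cl}\Delta$ and $\operatorname{cone}\Delta=C$. A base exists if and only if $C^\sharp\neq\emptyset$. For $A\subset Y$, put

$$\operatorname{Max}A=\{a\in A:(A-a)\cap C_0=\emptyset\}.$$

Let $X$ be a set, $\mathcal U$ a family of maps $X\to Y$, and let $F:X\to2^Y$ and $G:X\to2^{\mathcal U}$. We write $\operatorname{gr}F$ for the graph of $F$, and $\operatorname{epi}F=\{(x,y):y\in F(x)+K\}$. Following [5], put

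$$A(u,F)=\bigcup_{x\in X}[u(x)-F(x)],\qquad F^*(u)=\operatorname{Max}A(u,F),$$

$$A^*(x,\mathcal F)=\bigcup_{u\in\mathcal U}[u(x)-\mathcal F(u)],\qquad F^{**}(x)=\operatorname{Max}A^*(x,F^*),$$

where $\mathcal F:\mathcal U\to 2^Y$. The problems of [5] can be written as follows.

**Problem (P).** Find $(x_0,y_0,u_0)$ with $y_0\in F(x_0)$, $u_0\in G(x_0)$ and $u_0(x_0)-y_0\in F^*(u_0)$.

**Problem (D).** Find $(u_0,v_0,x_0)$ with $v_0\in F^*(u_0)$, $u_0\in G(x_0)$ and $u_0(x_0)-v_0\in F^{**}(x_0)$.

Their solution sets are denoted by sol(P) and sol(D).

**Theorem 2.1** ([5, Theorem 2.2]) *Let $y_0+v_0=u_0(x_0)$.*

(i) *If $(x_0,y_0,u_0)\in\operatorname{sol}(P)$, then $(u_0,v_0,x_0)\in\operatorname{sol}(D)$.*

(ii) *The converse holds if*
$$F^{**}(x_0)\subset F(x_0).\tag{3}$$

Every point of $F^{**}(x_0)$ comes from a solution of (D) with $G\equiv\mathcal U$. Thus (3) is also necessary for the converse to hold at $x_0$ for all $G$.

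**Definition 2.1** Let $a=u-v$, where $u\in\mathcal U$ and $v\in Y$, and suppose that the *contact set*
$$S(a)=\{x\in X:a(x)\in F(x)\}$$
is nonempty. We say that $a$ *touches* $F$ if $a(x)\notin F(x)+C_0$ for all $x\in X$. We say that $a$ *supports* $F$ if some $\lambda\in C^\sharp$ satisfies $\lambda(a(x))\le\lambda(y)$ for all $(x,y)\in\operatorname{gr}F$.

Every supporting map touches $F$.

**Lemma 2.1**

(i) *We have $v\in F^*(u)$ if and only if $u-v$ touches $F$. Hence $A^*(x_0,F^*)=\{a(x_0):a\text{ touches }F\}$.*

(ii) *Let $(u_0,v_0,x_0)\in\operatorname{sol}(D)$ and $y_0=u_0(x_0)-v_0$. If $y_0\in y_1+K$ with $y_1\in F(x_0)$, then $(x_0,y_1,u_0)\in\operatorname{sol}(P)$. In case (1), $y_1=y_0$.*

*Proof* Part (i) restates the definitions. For (ii), put $k=y_0-y_1\in K$. The map $u_0-v_0-k$ takes the value $y_1$ at $x_0$. It touches $F$, because $u_0-v_0$ does and $C_0+K\subset C_0$. Thus $u_0(x_0)-y_1\in F^*(u_0)$. Also $k\notin C_0$, so $k=0$ in case (1). □

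We begin with nonconvex maps. In Proposition 2.1 and Theorem 2.2, $C$ is of the form (1), $X$ is a Hausdorff topological space, and the members of $\mathcal U$ are continuous. We fix a linear space $\Phi$ of continuous real functions on $X$ such that

$$u+\varphi(\cdot)w\in\mathcal U\qquad(u\in\mathcal U,\ \varphi\in\Phi,\ w\in Y).\tag{4}$$

The main example is a locally convex space $X$, with $\Phi=X^*$ and $\mathcal U=\mathcal L(X,Y)$, the space of continuous linear maps. For a map $a_0$ touching $F$, we consider two alternative conditions.

**(A)** The set $\operatorname{gr}F$ is compact.

**(B)** The cone $C$ has a compact base, and $\operatorname{epi}F$ is closed. For each $\varphi\in\Phi$ there are a compact set $M\subset X$ and a neighborhood $V_0$ of $0$ in $Y$ such that
$$[a_0(x)+(1+|\varphi(x)|)V_0]\cap[F(x)+C]=\emptyset\qquad(x\notin M).\tag{5}$$

Condition (5) holds if $\operatorname{dom}F$ is relatively compact. For $X=\mathbb R^n$, $\Phi=X^*$ and normed $Y$, it holds if
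$$\liminf_{\|x\|\to\infty}\operatorname{dist}(a_0(x),F(x)+C)/\|x\|>0.$$
Under either (A) or (B), the set $S(a_0)=\{x:a_0(x)\in F(x)+C\}$ is compact.

**Proposition 2.1** *Let $a_0$ touch $F$, and assume (A) or (B). If some $\varphi\in\Phi$ satisfies $\min_{S(a_0)}\varphi>\varphi(x_0)$, then $A^*(x_0,F^*)$ is a neighborhood of $a_0(x_0)$.*

*Proof* Subtracting $a_0$ from $F$ and from all touching maps, we may assume that $a_0=0$. Put $S=S(a_0)$. Let $\ell$ be a positive multiple of $\varphi-\varphi(x_0)$ with $\ell\ge2$ on $S$. By (4), the maps $c+\ell(\cdot)w$, with $c,w\in Y$, have the form required in Definition 2.1.

Let $H=\operatorname{gr}F$ under (A), and $H=\operatorname{epi}F$ under (B). Since $0$ touches $F$ and $C$ is pointed,
$$H\cap[X\times(-C)]=S\times\{0\}.\tag{6}$$
Consider the closed sets
$$T(c,w)=\{(x,y)\in H:c+\ell(x)w-y\in C\}.$$

*Claim.* For every open neighborhood $W$ of $0$ there is a neighborhood $V$ of $0$ such that, for all $c,w\in V$, the set $T(c,w)$ is compact and lies in $O=\{\ell>1\}\times W$.

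Under (A), compactness is clear. If the inclusion fails for every $V$, there are nets $(c_i,w_i)\to0$ and $(x_i,y_i)\in T(c_i,w_i)\setminus O$. A cluster point of $(x_i,y_i)$ lies in $H\cap[X\times(-C)]$ and outside $O$. This contradicts (6).

Under (B), let $\Delta$ be a compact base. If $(x,y)\in T(c,w)$, then $c+\ell(x)w\in F(x)+C$. By (5), this forces $x\in M$ when $c,w$ are near $0$. We next show that, for $c,w$ near $0$,
$$T(c,w)\subset\{(x,c+\ell(x)w-td):x\in M,\ t\in[0,1],\ d\in\Delta\}.\tag{7}$$
Otherwise there are nets $(c_i,w_i)\to0$, $x_i\in M$, $d_i\in\Delta$ and $t_i>1$ with $(x_i,c_i+\ell(x_i)w_i-t_id_i)\in H$. Since $H$ is an epigraph, we may replace $t_i$ by $1$. A cluster point then has the form $(x,-d)\in H$ with $d\in\Delta$, contrary to (6). Inclusion (7) gives the compactness of $T(c,w)$. It also supplies the cluster point needed to repeat the argument used under (A). The claim is proved.

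Let $V_1$ be the neighborhood given by the claim for $W=Y$. Choose an open balanced neighborhood $W$ of $0$ with $W+W\subset V_1$. Then choose a balanced $V\subset W$ given by the claim for $W$. We show that $V\subset A^*(x_0,F^*)$.

Fix $c\in V$ and $\bar x\in S$, and put $w_0=-c/\ell(\bar x)\in V$. The set $T_0=T(c,w_0)$ is compact and contains $(\bar x,0)$. For $\ell(x)>0$, define $\omega(x,y)=(y-c)/\ell(x)$. Then
$$c+\ell(x)w-y=\ell(x)[w-\omega(x,y)]\qquad(w\in Y).\tag{8}$$
Thus $\omega(T_0)$ is a nonempty compact subset of $V_1\cap(w_0-C)$. By compactness and Zorn's lemma, it has a point $w=\omega(x_1,y_1)$, with $(x_1,y_1)\in T_0$, such that $\omega(T_0)\cap(w-C_0)=\emptyset$.

Put $a(x)=c+\ell(x)w$. Suppose that $a(x)-y\in C_0$ for some $(x,y)\in\operatorname{gr}F$. Then $(x,y)\in T(c,w)$, and $\ell(x)>1$ because $c,w\in V_1$. By (8),
$$\omega(x,y)\in w-C_0\subset w_0-C.$$
Hence $(x,y)\in T_0$, contrary to the choice of $w$. So $a(x)\notin F(x)+C_0$ for all $x$. As $a(x_1)=y_1\in F(x_1)+C$, it follows that $a(x_1)\in F(x_1)$. Therefore $a$ touches $F$, and $a(x_0)=c$. □

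**Theorem 2.2** *Let $C$ be of the form (1), and let $X,\mathcal U,\Phi$ be as in (4). Let $(u_0,v_0,x_0)\in\operatorname{sol}(D)$, and put $a_0=u_0-v_0$, $y_0=a_0(x_0)$ and $S=S(a_0)$. Under (A) or (B),*
$$\min_S\varphi\le\varphi(x_0)\qquad(\varphi\in\Phi).\tag{9}$$
*In particular, the following statements hold.*

(i) *If $X$ is locally convex, $\mathcal U=\mathcal L(X,Y)$ and $\Phi=X^*$, then $x_0\in\operatorname{cl}\operatorname{co}S$. For $X=\mathbb R^n$, the point $x_0$ is a convex combination of at most $n+1$ points of $S$.*

(ii) *In the setting of (i), if $S$ is convex, then $(x_0,y_0,u_0)\in\operatorname{sol}(P)$.*

(iii) *If some $\varphi\in\Phi$ has a strict global minimum at $x_0$, then $(x_0,y_0,u_0)\in\operatorname{sol}(P)$.*

*Proof* The efficient point $y_0$ of $A^*(x_0,F^*)$ is not an interior point of that set. Hence Proposition 2.1 gives (9). Part (i) follows from the separation theorem and Carathéodory's theorem, since $S$ is compact. In (ii) and (iii) we obtain $x_0\in S$, and Lemma 2.1(ii) applies. □

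**Remark 2.1** Each $x\in S$ gives a solution $(x,a_0(x),u_0)$ of (P) with $G$ frozen at $\{u_0\}$. Part (i) therefore describes dual solutions as mixtures of such primal solutions. For $Y=\mathbb R$, it corresponds to the classical description of the subdifferential of the conjugate of a coercive function; see [14, Chap. X]. Part (ii) needs only one level set of $F-u_0$ to be convex. Part (iii) applies at every point of a Hilbert space $X$ if $\mathcal U$ consists of the maps $u+\|\cdot\|^2w$, with $u\in\mathcal L(X,Y)$ and $w\in Y$, as in augmented Lagrangian duality. For this family, (3) holds for every $F$ with compact graph.

The next two examples show that the convex hull cannot be reduced and that (5) cannot be omitted. In both, $\mathcal U=\mathcal L(X,Y)$ and $G\equiv\{0\}$.

**Example 2.1** Let $C$ have a compact base, let $\lambda\in C^\sharp$, and let $M\subset X=\mathbb R^n$ be nonempty and compact. Put $F(x)=\{y:\lambda(y)\ge0\}$ on $M$ and $F(x)=\emptyset$ elsewhere. The zero map touches $F$, its contact set is $M$, and (B) holds. Every touching map $a$ satisfies $\lambda\circ a\le0$ on $M$, hence on $\operatorname{co}M$. Thus $(0,0,x_0)\in\operatorname{sol}(D)$ for every $x_0\in\operatorname{co}M$.

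**Example 2.2** Let $X=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R_+$ and $F(s,t)=\{(s-1)^2(1+e^{-t^2})\}$. An affine minorant does not depend on $t$, so it can meet the graph only where $s=1$. The function and its gradient vanish there, so zero is the only touching map. Hence $(0,0,x_0)\in\operatorname{sol}(D)$ for every $x_0$, although $S$ is the line $s=1$.

We now turn to convex maps, without compactness of the graph. In the rest of this section, $X$ and $Y$ are Banach spaces and $\mathcal U=\mathcal L(X,Y)$. Translations of $X$ and subtraction of continuous affine maps from $F$ preserve touching, supporting, and the closedness and convexity of $\operatorname{epi}F$. We use them to move points to the origin.

The first lemma is a variant of the Brøndsted–Rockafellar theorem [15], in which the support point is kept off the fiber over $0$.

**Lemma 2.2** *Let $E\subset X\times Y$ be closed and convex, and let it contain a point $(\bar x,\bar y)$ with $\bar x\ne0$. Let $p=(x^*,\lambda)\in X^*\times Y^*$ satisfy $\inf_Ep>0$, and let $\eta>0$. Then there are $p'=(x_1^*,\lambda')\in X^*\times Y^*$ and $(x_1,y_1)\in E$ with*
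$$\|\lambda'-\lambda\|\le\eta,\qquad x_1\neq0,\qquad p'(x_1,y_1)=\min_Ep'>0.$$

*Proof* Give $X\times Y$ the sum norm, and write $\inf_Ep=3\gamma$. Choose $\rho$ with $\rho\|\bar x\|>p(\bar x,\bar y)$, and then $s\in(0,1)$ with $\rho s\|\bar x\|<\gamma$. Put
$$h(x,y)=p(x,y)+\rho\|x-s\bar x\|,\qquad \sigma=s[\rho\|\bar x\|-p(\bar x,\bar y)]>0.$$
If $(0,y)\in E$, then evaluating $h$ at $(1-s)(0,y)+s(\bar x,\bar y)$ gives
$$\inf_Eh\le p(0,y)+sp(\bar x,\bar y)=h(0,y)-\sigma.\tag{10}$$

Choose $q_0\in E$ with $h(q_0)<\inf_Eh+\min\{\sigma,\gamma\}$, and $\delta\in(0,\eta]$ with $\delta\|q_0\|<\gamma$. Ekeland's principle [16] gives $q_1=(x_1,y_1)\in E$ that minimizes $h+\delta\|\cdot-q_1\|$ on $E$ and satisfies
$$h(q_1)+\delta\|q_1-q_0\|\le h(q_0).$$
Hence $\delta\|q_1\|<2\gamma$, and $x_1\ne0$ by (10).

By the convex sum rule, $q_1$ minimizes on $E$ a functional $p'=p+(\rho m,0)+e$, where $\|e\|\le\delta$, $\|m\|\le1$ and $m(x_1-s\bar x)\ge0$. Finally,
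$$p'(q_1)\ge3\gamma-\rho s\|\bar x\|-\delta\|q_1\|>0.\qquad\square$$

The second lemma uses the standard conversion of a scalar multiplier into an operator; compare [7] and [5, Lemma 3.1].

**Lemma 2.3** *Let $x^*\in X^*$ and $\lambda\in C^\sharp$. Suppose that $(x^*,\lambda)$ attains a positive minimum $\beta$ on $\operatorname{gr}F$ at a point $(x_1,y_1)$ with $x_1\ne0$. Then some map $a$ supports $F$ and satisfies $a(0)\in C_0$.*

*Proof* Choose $c\in C_0$ with $\lambda(c)=1$, and $m\in X^*$ with $m(x_1)=1$. The vector $r=y_1-\lambda(y_1)c$ satisfies $\lambda(r)=0$. Put
$$a(x)=[\beta-x^*(x)]c+m(x)r.$$
Then $a(0)=\beta c$ and $a(x_1)=y_1$. Moreover, $\lambda(a(x))=\beta-x^*(x)\le\lambda(y)$ on $\operatorname{gr}F$. □

The next proposition follows the separation scheme of the converse duality theorems in [8, 9]. Lemma 2.2 takes the place of their regularity conditions.

**Proposition 2.2** *Let $C$ be of the form (1) with a weakly compact base, or of the form (2). Suppose that $\operatorname{epi}F$ is closed and convex, that some map touches $F$, and that $\operatorname{dom}F\not\subset\{x_0\}$. Then, for every $z\notin F(x_0)+K$, some map $a$ supports $F$ and satisfies $a(x_0)\in z+C_0$.*

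*Proof* Assume that $x_0=0$ and $z=0$, and put $E=\operatorname{epi}F$. Let $\Delta$ be a weakly compact base in case (1), and a single point of $\operatorname{int}K$ in case (2). In both cases, a member of $K^+$ that is positive on $\Delta$ belongs to $C^\sharp$. Also, the $Y^*$-component of any functional bounded below on $E$ belongs to $K^+$.

Let $b$ touch $F$, and take $x'\in S(b)$ and $y'=b(x')$. The weakly compact convex set $\{x'\}\times(y'-\Delta)$ misses $E$, since $K+\Delta\subset C_0$. Strong separation gives $p_1=(x_1^*,\lambda_1)$ whose infimum on $E$ exceeds its maximum on that set. As $(x',y')\in E$, we obtain $\min_\Delta\lambda_1>0$.

Since $(0,0)\notin E$, there is also $p_2$ with $\inf_Ep_2>0$. For small $\varepsilon>0$, the functional $p=p_2+\varepsilon p_1=(x^*,\lambda)$ satisfies $\inf_Ep>0$ and $\min_\Delta\lambda>0$.

The set $\Delta$ is bounded. Hence Lemma 2.2, with $\eta$ small, gives $p'$ whose $Y^*$-component $\lambda'$ belongs to $C^\sharp$, and which attains a positive minimum on $E$ at a point $(x_1,y_1)$ with $x_1\neq0$. Since $\lambda'\in K^+$, we may take $y_1\in F(x_1)$. Now apply Lemma 2.3. □

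**Theorem 2.3** *Let $X,Y$ be Banach spaces, let $\mathcal U=\mathcal L(X,Y)$, and let $\operatorname{epi}F$ be closed and convex. Assume one of the following:*

(a) *$C$ is of the form (1) and has a weakly compact base, as is always the case if $\dim Y<\infty$;*

(b) *$C$ is of the form (1) and has no base, and $X$ is separable or reflexive;*

(c) *$C$ is of the form (1) and has a base, and $F=\{f\}$ with $f:X\to Y$ continuous;*

(d) *$C$ is of the form (2).*

*Then $F^{**}(x_0)\subset F(x_0)+K$ for every $x_0\in X$. For every $G$ and every pair $(x_0,u_0)$, some $(x_0,y_0,u_0)$ solves (P) if and only if some $(u_0,v_0,x_0)$ solves (D).*

*In cases (a)–(c), inclusion (3) holds at every point, and $(x_0,y_0,u_0)\mapsto(u_0,u_0(x_0)-y_0,x_0)$ is a bijection from $\operatorname{sol}(P)$ onto $\operatorname{sol}(D)$.*

*Proof* By Theorem 2.1(i) and Lemma 2.1(ii), it suffices to prove the first inclusion. Let $a_0$ touch $F$, with $a_0(x_0)\in F^{**}(x_0)$. Assume that $x_0=0$ and $a_0=0$, and suppose that $0\notin F(0)+K$. Then $S=S(a_0)$ is nonempty and does not contain $0$. We obtain a contradiction by finding a touching map $a$ with $a(0)\in C_0$.

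In cases (a) and (d), such a map is given by Proposition 2.2.

In case (b), the set $S=\{x:(x,0)\in\operatorname{epi}F\}$ is closed and convex. Separate it from $0$ and apply Lemma 2.2 with the zero space in place of $Y$. This gives $\ell\in X^*$ and $\bar x\in S$ with $\ell(\bar x)=\min_S\ell=1$.

If $\ell(x)<1$, then $(x,0)$ can be strongly separated from $\operatorname{epi}F$. The space $X$ is Lindelöf in its weak topology, and so is its weakly $F_\sigma$ subset $\{\ell<1\}$. Hence there are sequences $x_k^*\in X^*$, $\lambda_k\in K^+$ and $\beta_k\in\mathbb R$ such that
$$x_k^*(x)+\lambda_k(y)\ge\beta_k\ \text{ on }\operatorname{epi}F,\qquad\{\ell<1\}\subset\bigcup_k\{x_k^*<\beta_k\}.\tag{11}$$
Since $C^\sharp=\emptyset$, the functional $\sum_k2^{-k}\lambda_k/(1+\|\lambda_k\|)$ vanishes at some $c\in C_0$. So does every $\lambda_k$.

Put $a(x)=(1-\ell(x))c$. Then $a(\bar x)=0\in F(\bar x)$. Suppose that $a(x)-y\in C_0$ with $y\in F(x)$. If $\ell(x)\ge1$, then $-y\in C_0$, which is impossible because $0$ touches $F$. If $\ell(x)<1$, then the inequalities $\lambda_k(y)\le0$ contradict (11). Thus $a$ touches $F$, and $a(0)=c$.

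In case (c), $f(0)\notin-K$, so some member of $K^+$ is positive at $f(0)$. Adding a small multiple of a member of $C^\sharp$, we obtain $\lambda\in C^\sharp$ with $\lambda(f(0))>0$. The function $\lambda\circ f$ is convex and continuous, so its subdifferential is nonempty and locally bounded. For $x_1\ne0$ near $0$ and $-x^*\in\partial(\lambda\circ f)(x_1)$, the function $x^*+\lambda\circ f$ therefore attains a positive minimum at $x_1$. Apply Lemma 2.3. □

**Remark 2.2** For continuous convex single-valued maps on a separable or reflexive space, (b)–(d) cover every cone of the form (1) or (2). This gives a valid duality theorem for the convex case of the problem in [2]. In case (d), inclusion (3) itself may fail. Take $X=\mathbb R$, $K=\mathbb R^2_+$ and $F\equiv\{0\}$. The map $x\mapsto(1-x,0)$ touches $F$, and no touching map has $a(0)\in\operatorname{int}K$. Hence $(1,0)\in F^{**}(0)$.

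For set-valued maps, the existence of a base, even a bounded one, is not enough.

**Theorem 2.4** *Let $X\ne\{0\}$ and $Y$ be Banach spaces, and let $C$ be of the form (1). Suppose that $\mu_0,\mu_1,\ldots\in K^+$ have no common zero in $C_0$, while every finite subfamily has one. Then there is a Lipschitz map $F$ with nonempty values and closed convex graph $\operatorname{gr}F=\operatorname{epi}F$ such that*
$$0\in F^{**}(0)\setminus F(0).$$
*If $0\in G(0)$, then $(0,0,0)$ solves (D), but (P) has no solution with $x_0=0$.*

*Proof* After scaling and reordering, assume that $\|\mu_j\|\le1$ and that $\mu_0(c_*)=1$ for some $c_*\in C$. Fix $\ell\in X^*\setminus\{0\}$. For $k\ge2$, put
$$\lambda_k=\sum_{j=0}^kk^{-j}\mu_j,\qquad s_k(x,y)=\lambda_k(y)-2^{-k}\Big(1-\frac1k-\ell(x)\Big),$$
and define
$$F(x)=\{y:s_k(x,y)\ge0\text{ for all }k\ge2\}.$$
The graph is closed and convex, and it equals the epigraph. Let $N=\bigcap_j\ker\mu_j$. Then $N\cap C_0=\emptyset$, and
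$$y\in N\quad\Longrightarrow\quad[\,y\in F(x)\iff\ell(x)\ge1\,].\tag{12}$$
Since $\lambda_k(c_*)\ge1$, we have $F(x)+|\ell(x-x')|c_*\subset F(x')$. Thus $F$ is Lipschitz and has nonempty values.

For $y\notin N$, let $m$ be the first index with $\mu_m(y)\ne0$. Then $|k^m\lambda_k(y)-\mu_m(y)|\le\|y\|/(k-1)$ for $k\ge\max\{m,2\}$. Hence, for every $x$,
$$\lim_kk^m\lambda_k(y)=\lim_kk^ms_k(x,y)=\mu_m(y).\tag{13}$$

We first prove that
$$F(x)\setminus N\subset F(x)+C_0.\tag{14}$$
Let $y\in F(x)\setminus N$. By (13), $\mu_m(y)>0$, and there is $n\ge\max\{m,2\}$ such that $s_k(x,y)\ge k^{-m}\mu_m(y)/2$ for $k>n$. Choose a common zero $c\in C_0$ of $\mu_0,\dots,\mu_n$ with $\|c\|\le\mu_m(y)/2$. For $k\le n$ we have $\lambda_k(c)=0$. For $k>n$,
$$\lambda_k(c)\le\|c\|\sum_{j>n}k^{-j}\le\|c\|k^{-m}\le s_k(x,y).$$
Hence $y-c\in F(x)$, which proves (14).

By (13), no value of $F$ meets $-C_0$. Together with (12), this shows that $0$ touches $F$ and that $0\notin F(0)$.

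Suppose that $a$ touches $F$ and $a(0)=c\in C_0$. Take $\bar x\in S(a)$. By (14) and (12), $a(\bar x)\in N$ and $\ell(\bar x)\ge1$. By (13), there is $n\ge2$ with $\lambda_k(c)\ge2^{-k}$ for $k>n$. Put
$$\theta=(1-1/n)/\ell(\bar x),\qquad x=\theta\bar x.$$
Then $1-\theta\ge1/n$ and $a(x)=(1-\theta)c+\theta a(\bar x)\notin N$. Moreover,
$$s_k(x,a(x))\ge\frac{\lambda_k(c)}n-2^{-k}\Big(\frac1n-\frac1k\Big).$$
The right side is nonnegative both for $k\le n$ and for $k>n$. Thus $a(x)\in F(x)\setminus N$, and (14) contradicts the assumption that $a$ touches $F$. Therefore $0\in F^{**}(0)$.

Finally, (12) and (14) give $F(0)\subset F(0)+C_0$. So no touching map satisfies $a(0)\in F(0)$, and (P) has no solution with $x_0=0$. □

**Corollary 2.1** *Let $X\ne\{0\}$ be a separable or reflexive Banach space, and let $Y\neq\{0\}$ be a Banach lattice with positive cone $C$. The following statements are equivalent:*

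(i) *Inclusion (3) holds at every point for every $F$ with closed convex epigraph.*

(ii) *Either $\dim Y<\infty$, or $C^\sharp=\emptyset$.*

*Proof* Theorem 2.3(a), (b) shows that (ii) implies (i).

Suppose that $\dim Y=\infty$ and $\mu\in C^\sharp$. An infinite-dimensional Archimedean vector lattice contains a sequence of pairwise disjoint nonzero positive elements $e_1,e_2,\ldots$; see [17, Sect. 26]. For $y\ge0$, put
$$\mu_n(y)=\sup_k\mu(y\wedge ke_n).$$
This function is positively homogeneous. It is additive because
$$(y+y')\wedge ke_n\le y\wedge ke_n+y'\wedge ke_n\le(y+y')\wedge2ke_n.$$
It therefore extends to a positive linear functional.

Disjointness gives $\sum_{n\ge1}\mu_n\le\mu$ on $C$. Thus $\mu_0=\mu-\sum_{n\ge1}\mu_n$, defined pointwise, is also positive. All these functionals are continuous, since they lie between $0$ and $\mu$. Their sum is $\mu$, so they have no common zero in $C_0$. On the other hand, $\mu_j(e_n)=0$ for all $j\ge0$ with $j\ne n$. Theorem 2.4 shows that (i) fails. □

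For example, statement (i) fails for $Y=\ell^1$, $\ell^2$ and $C[0,1]$, even when $X=\mathbb R$. It holds for $Y=\ell^2(\Gamma)$ with $\Gamma$ uncountable.

## 3 Converse Duality in Generalized Vector Variational Inequalities with Proper Conjugate Maps

In this section $C$ is of the form (1), $X$ is a Hausdorff locally convex space, and $\mathcal U=\mathcal L(X,Y)$. Following [5, 18], put
$$\operatorname{BMax}A=\{a\in A:\operatorname{cl}\operatorname{cone}(A-a-C)\cap C=\{0\}\},$$
$$F_B^*(u)=\operatorname{BMax}A(u,F),\qquad F_B^{**}(x)=\operatorname{BMax}A^*(x,F_B^*).$$

**Problem $(P_B)$.** Find $(x_0,y_0,u_0)$ with $y_0\in F(x_0)$, $u_0\in G(x_0)$ and $u_0(x_0)-y_0\in F_B^*(u_0)$.

**Problem $(D_B)$.** Find $(u_0,v_0,x_0)$ with $v_0\in F_B^*(u_0)$, $u_0\in G(x_0)$ and $u_0(x_0)-v_0\in F_B^{**}(x_0)$.

Theorem 3.1 of [5] passes from $(P_B)$ to $(D_B)$ under the hypothesis $y_0\in F_B^{**}(x_0)$. It passes back under the hypothesis $F_B^{**}(x_0)\subset F(x_0)$. We add a dual problem that keeps proper efficiency in the conjugate but uses ordinary efficiency in the outer maximization, in the manner of the vector duals in [8, 9].

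**Problem $(D_M)$.** Find $(u_0,v_0,x_0)$ with $v_0\in F_B^*(u_0)$, $u_0\in G(x_0)$ and $u_0(x_0)-v_0\in\operatorname{Max}A^*(x_0,F_B^*)$.

Since $\operatorname{BMax}A\subset\operatorname{Max}A$, we have $\operatorname{sol}(D_B)\subset\operatorname{sol}(D_M)$, and $u-v$ touches $F$ whenever $v\in F_B^*(u)$. Conversely, if $u-v$ supports $F$, then $v\in F_B^*(u)$. Indeed, the functional in Definition 2.1 is nonpositive on $\operatorname{cl}\operatorname{cone}[A(u,F)-v-C]$.

**Theorem 3.1** *Let $y_0+v_0=u_0(x_0)$.*

(i) *If $(x_0,y_0,u_0)\in\operatorname{sol}(P_B)$, then $(u_0,v_0,x_0)\in\operatorname{sol}(D_M)$.*

(ii) *The converse holds if $X,Y$ are Banach spaces, $C$ has a weakly compact base, and $\operatorname{epi}F$ is closed and convex. Under these assumptions, $F_B^{**}(x_0)\subset F(x_0)$ for every $x_0$.*

(iii) *If $\dim Y<\infty$, $\operatorname{gr}F$ is compact and $(u_0,v_0,x_0)\in\operatorname{sol}(D_M)$, then $x_0\in\operatorname{cl}\operatorname{co}S(u_0-v_0)$. If this contact set is convex, then $(x_0,y_0,u_0)\in\operatorname{sol}(P_B)$.*

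*Proof* (i) We have $y_0\in A^*(x_0,F_B^*)$. Every point of this set is the value at $x_0$ of a touching map, and so lies outside $y_0+C_0\subset F(x_0)+C_0$.

(ii) Let $(u_0,v_0,x_0)\in\operatorname{sol}(D_M)$, and suppose that $y_0\notin F(x_0)$. Since $u_0-v_0$ touches $F$, we have $y_0\notin F(x_0)+C$ and $\operatorname{dom}F\not\subset\{x_0\}$. Proposition 2.2 gives a point of $A^*(x_0,F_B^*)$ in $y_0+C_0$, a contradiction. Hence $y_0\in F(x_0)$, and $(x_0,y_0,u_0)$ solves $(P_B)$. For the last assertion, take $G\equiv\mathcal U$.

(iii) We use a dilating cone, as in [19]. The closed cone $\Gamma=\operatorname{cl}\operatorname{cone}[A(u_0,F)-v_0-C]$ misses a compact base $\Delta$ of $C$. It therefore misses $\Delta+B$ for some closed ball $B$ of positive radius about $0$. The cone $\widehat C=\operatorname{cone}(\Delta+B)$ is closed, convex and pointed, and
$$C_0\subset\operatorname{int}\widehat C,\qquad \widehat C\cap\Gamma=\{0\}.$$
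Thus $u_0-v_0$ touches $F$ with respect to $\widehat C$.

Suppose that $x_0\notin\operatorname{cl}\operatorname{co}S(u_0-v_0)$. Proposition 2.1, applied to $\widehat C$, gives a map $u-v$ that touches $F$ with respect to $\widehat C$ and satisfies $u(x_0)-v\in y_0+C_0$. The set $A(u,F)-v-C$ misses $\operatorname{int}\widehat C$, and so does its closed conical hull. Hence $v\in F_B^*(u)$, contrary to the efficiency of $y_0$. The last assertion follows because the contact set is closed. □

We finish by determining, in the setting of part (ii), when the original dual $(D_B)$ can be used.

**Theorem 3.2** *Let $X,Y$ be Banach spaces, let $C$ have a weakly compact base, and let $\operatorname{epi}F$ be closed and convex. Suppose that $\operatorname{dom}F$ contains at least two points, and put*
$$R=\{d\in Y:\operatorname{epi}F+(0,d)\subset\operatorname{epi}F\}.$$

(i) *If $C_0\subset\operatorname{int}R$, then $\operatorname{sol}(D_B)=\operatorname{sol}(D_M)$. Otherwise $\operatorname{sol}(D_B)=\emptyset$.*

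(ii) *If $\dim Y\ge2$ and some value of $F$ is nonempty and bounded, then $F_B^{**}(x)=\emptyset$ for every $x$.*

*Proof* (i) Let $(u_0,v_0,x_0)\in\operatorname{sol}(D_M)$. By Theorem 3.1(ii), $y_0=u_0(x_0)-v_0\in F(x_0)$. Put
$$Q=F(x_0)+C,\qquad D=A^*(x_0,F_B^*)-C.$$
Proposition 2.2 gives $Y\setminus Q\subset D$. On the other hand, $D$ misses $Q+C_0$. Thus $d-\varepsilon c\notin Q$ for $d\in D$, $c\in C_0$ and $\varepsilon>0$. Consequently $\operatorname{cl}D=\operatorname{cl}(Y\setminus Q)$.

Since $\operatorname{epi}F$ is closed and convex, $d\in R$ if and only if $y_0+td\in Q$ for all $t>0$. Therefore
$$\operatorname{cl}\operatorname{cone}(D-y_0)=\operatorname{cl}\operatorname{cone}[(Y\setminus Q)-y_0]=(Y\setminus\operatorname{int}R)\cup\{0\}.$$
So $(u_0,v_0,x_0)$ solves $(D_B)$ if and only if $C_0\subset\operatorname{int}R$. This proves (i), because $\operatorname{sol}(D_B)\subset\operatorname{sol}(D_M)$.

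(ii) Let $F(x)$ be nonempty and bounded, and take $y\in F(x)$ and $d\in R$. Write $y+td=y_t+c_t$ with $y_t\in F(x)$ and $c_t\in C$. Then $d=\lim_{t\to\infty}c_t/t\in C$, so $R=C$.

If $C_0\subset\operatorname{int}C$, then $C_0$ is a nonempty proper subset of $Y\setminus\{0\}$ that is both open and relatively closed. This is impossible, since $Y\setminus\{0\}$ is connected. Now apply (i) with $G\equiv\mathcal U$. □

**Remark 3.1** Under the assumptions of Theorem 3.2 with $\dim Y\ge2$, the hypothesis $y_0\in F_B^{**}(x_0)$ of [5, Theorem 3.1(i)] is never satisfied by a single-valued map. For the same maps, Theorem 3.1 gives a bijection between $\operatorname{sol}(P_B)$ and $\operatorname{sol}(D_M)$.
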